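\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tJ}{\tilde J}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}

\title{Flow Matching through Caustics:\\ A Uniqueness Criterion for Analytic Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A feedback that steers a control-affine system to a target can be built by launching Pontryagin extremals with random initial data, averaging their controls, and reversing time. Past conjugate points the extremals form caustics, where their density is unbounded and the feedback can be discontinuous. We ask when the closed loop nevertheless has a \emph{unique flow}. This means that, for a suitable Borel version of the feedback, almost every state drawn from the noised law has exactly one trajectory.

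We consider real-analytic families of trajectories with an absolutely continuous terminal law, whose parameter has an analytic density on a compact subanalytic set. The flow is unique if no net flux passes through a \emph{focus}, a space-time set of codimension at least two that is met by a positive fraction of the trajectories. When the parameter has the dimension of the state, this condition is also \emph{necessary}, and the density need only be Lipschitz. For Pontryagin extremals we rule out foci for full-dimensional targets and generic terminal costs. Under a bracket condition, we also rule them out for point targets with generic time-dependent running costs, and for hypersurface targets in driftless minimum-energy problems.

Finally, we settle the minimum-energy nonholonomic integrator for all Schwartz covector densities. A nondegenerate Gaussian covector gives a unique flow if and only if its horizontal part is centered and uncorrelated with its vertical part.
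\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,liu,albergo} replaces a random family of curves by one vector field with the same time marginals. Elamvazhuthi \cite{E25} adapted it to control-affine systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\Rd,
\end{equation}
and proposed to take the curves from the Pontryagin maximum principle (PMP); see also \cite{E26}. Extremals of the time-reversed system leave the target with random covectors. Their controls are regressed on time and state, and the resulting feedback is run backward.

For linear systems with convex costs the extremals do not cross, and the optimal feedback is recovered \cite{E25}. For nonlinear systems they pass conjugate points and fold over one another, so the feedback averages several branches. In that regime \cite{E25} obtains a probability measure on closed-loop trajectories with the right marginals, and names uniqueness as the main missing guarantee. The example of failure given there consists of two crossing point masses. It does not tell us what happens when the crossing is produced by an exponential map and the marginals have densities. This leads to the following problems.

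\begin{problem}[Passing a caustic]\label{prb1}
Which singularities of a family of extremals destroy uniqueness of the averaged flow, and which are harmless?
\end{problem}

\begin{problem}[Choosing the noise]\label{prb2}
Can the target, the cost, or the law of the covector be chosen so that only harmless singularities occur?
\end{problem}

In generative modeling, uniqueness is usually derived from regularity of the averaged field. Hertrich, Chambolle and Delon \cite{HCD} assume a smooth conditional law of one endpoint given the other. They also show that uniqueness fails when all segments pass through one point at the same time, an example taken further in \cite{CH}. For bracket-generating systems, \cite{Mor} obtains a flow under regularity hypotheses on the averaged field, and \cite{LZ} constructs horizontal training paths in step-two groups. Extremals from a point target have only $d$ parameters, so there is no spare variable whose integration could smooth the field. The singularities of the resulting densities are familiar from semiclassical analysis \cite{BGMP}.

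The theory of rough flows treats Sobolev and BV fields under bounds on the divergence or on the density \cite{DL,Amb,BB}; see \cite{ABRV} for recent work on nonnegative solutions. A necessary and sufficient condition is known for bounded autonomous divergence-free fields in the plane \cite{ABC}. At the simplest caustic, however, both the divergence and the density are unbounded. Section~\ref{sec:two} also shows that BV regularity of the velocity cannot decide the question by itself.

We use several established ideas. Bounding the probability of hitting a set by a flux goes back to \cite{Aiz,BDGPZ}; see also \cite{MS}. Transversality as a source of uniqueness for discontinuous equations appears in \cite{Bre}, and normal traces are used for transport equations in \cite{ACM}. Our genericity arguments follow the pattern of Lagrangian singularity theory \cite{AGV}. The new step is to show, by tame geometry, that the averaged flux has enough tangential regularity at almost every point of \emph{any} analytic caustic. No classification of singularities is needed.

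\section*{Contributions}

\begin{enumerate}
\item \textbf{A uniqueness criterion.} For analytic families with a compactly supported parameter (Assumption~\ref{asmp}), the flow is unique if every focus has zero net flux. With $d$ parameters, the converse holds too (Theorem~\ref{thm:main}). This case contains both the point-target and the variable end-point schemes of \cite{E25}.

\item \textbf{Uniqueness for PMP-based noising.} For analytic data and such parameter laws, we exclude foci for full-dimensional targets and for generic terminal costs. Under a bracket condition we exclude them for point targets with a generic time-dependent running cost, and for hypersurface targets in the driftless minimum-energy case (Theorems~\ref{thm:fixed} and~\ref{thm:var}). Singular curves are allowed.

\item \textbf{An exact answer for the nonholonomic integrator.} For the minimum-energy cost, a point target and any Schwartz covector density, uniqueness is equivalent to a reflection symmetry of the density (Theorem~\ref{thm:heis}). The standard Gaussian has this symmetry. An arbitrarily small horizontal shift of its mean produces infinitely many closed-loop processes with the same marginals.
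\end{enumerate}

\section{Flow Matching: From Extremals to Caustics}\label{sec:two}

\subsection{Noising, averaging and time reversal}

Let $I=[0,T]$. A \emph{noising family} consists of pairs $(X_t(a),U_t(a))$ with
\begin{equation}\label{eq:noise}
\partial_tX_t(a)=-f(X_t(a),U_t(a)),
\end{equation}
indexed by a random parameter $a\in\R^N$ with law $\gamma$. Let $\mu_t$ be the law of $X_t$, and set
\[
u(t,x)=\EE[U_t\mid X_t=x],\qquad v(t,x)=-f(x,u(t,x)).
\]
We study absolutely continuous curves that satisfy, for almost every $t$,
\begin{equation}\label{eq:ode}
\dot\omega(t)=v(t,\omega(t)).
\end{equation}
Then $s\mapsto\omega(T-s)$ solves \eqref{eq:sys} under the feedback $u(T-s,\cdot)$. Thus $\omega(T)$ is the initial state of the controlled system.

A \emph{superposition measure} is a probability measure $\PP$ on $\Gamma=C(I;\Rd)$ that is concentrated on solutions of \eqref{eq:ode} and has time marginals $\mu_t$. One exists whenever $\EE\int_I|\dot X_t|\,dt<\infty$, by the superposition principle \cite[Theorem 3.4]{AC}. This notion does not depend on the version of the conditional expectation.

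\begin{definition}[Unique flow]\label{def:unique}
The flow is \emph{unique} if $u$ has a Borel version such that, for $\mu_T$-almost every $x$, equation \eqref{eq:ode} has exactly one solution on $I$ with $\omega(T)=x$.
\end{definition}

In that case, disintegration with respect to $\omega(T)$ shows that there is only one superposition measure. Moreover, the trajectory of $\mu_T$-almost every initial state ends in the target $\operatorname{supp}\mu_0$.

\subsection{Two kinds of crossing}

\textbf{A fold.} Take $\dot x=u$ on $\R$, with running cost $u^2/2$, terminal cost $\cos x$, and $T=2$. The extremals are $X_t(a)=a-t\sin a$. Let $a$ be uniform on $[-\pi,\pi]$. For $t>1$ there are three branches over $|x|<c(t)=\sqrt{t^2-1}-\arccos(1/t)$. Two of them merge as $x\uparrow c(t)$, and the density $\rho$ and the velocity satisfy
\[
\rho\asymp(c-x)^{-1/2},\qquad \dot c-v\asymp(c-x)^{1/2},\qquad \rho\,|\partial_xv|\asymp(c-x)^{-1}.
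\]
The third branch carries mass across the caustic $x=c(t)$. If $v$ is assigned its inner limit on the caustic, then the caustic itself solves \eqref{eq:ode}, and trajectories may slide along it. This is why Definition~\ref{def:unique} allows a choice of version. We will see that a suitable choice removes the problem.

\medskip\noindent
\textbf{A focus.} In the plane, take $X_t(a)=(t-a_1)(\cos a_2,\sin a_2)$, with $T=3$ and $a$ uniform on $[1,2]\times[0,1]$. Every $\mu_t$ has a density, and $v=\pm x/|x|$ on two opposite sectors is bounded and locally BV. But all trajectories pass through the origin, where they can exchange directions. No choice of version helps. If $a_2$ is instead uniform on $[0,2\pi]$, the inflow and outflow at the origin cancel in the average. Our criterion distinguishes these two situations.

\section{Notation and Preliminaries}

The vector fields $f_i$ are real-analytic throughout. We write $F(t,a)=(t,X_t(a))$.

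\begin{assumption}[Analytic noising]\label{asmp}
There is a compact subanalytic set $M\subset\R^N$, for example a ball or a box, such that:
\begin{enumerate}
\item $(X,U)$ is analytic and solves \eqref{eq:noise} on $I'\times M'$, where $I'\supset I$ and $M'\supset M$ are open and connected.
\item $\gamma=g\,1_M\,da$, where either $g$ is analytic near $M$, or $N=d$ and $g$ is Lipschitz on $M$.
\item $D_aX_T$ has rank $d$ at some point of $M'$.
\end{enumerate}
\end{assumption}

By analyticity, the last condition says exactly that $\mu_T$ is absolutely continuous. It also makes $F$ a submersion almost everywhere. Fix $T'\in I'$ with $T'>T$, and let $Y=(0,T')\times\Rd$. On $Y$ we have $dt\,\mu_t=\rho\,dt\,dx$, and the \emph{flux}
\[
J=\rho\,(1,v)
\]
is integrable and divergence-free. Gradients and divergences are taken in space-time. In a $C^2$ chart $\phi$ we represent $J$ by
\[
\tJ=|\det D\phi|\,(D\phi)^{-1}J\circ\phi .
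\]
This field is again divergence-free, and integrals $\int|J\cdot\nabla\chi|$ keep their form. Up to sign, the operation is the pullback of the $d$-form associated with $J$.

A \emph{path} is the graph $t\mapsto(t,\omega(t))$ over $I$. We often use the following consequence of Fubini's theorem. Under a superposition measure, a Borel set $Z\subset(0,T)\times\Rd$ is almost surely occupied for zero time if $\int_Z\rho=0$, and is visited with positive probability otherwise. A set is \emph{negligible} if, under every superposition measure, almost no path meets it.

We call a set or map \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. This includes analytic maps restricted to compact subanalytic sets. We need three published results.

\begin{itemize}
\item[(T1)] \cite{vdDM} Tame objects are stable under images, closures and differentiation. Tame surjections have tame sections. For each $k$, finitely many tame sets and maps admit a common finite decomposition into $C^k$ cells on which the maps are $C^k$. Tame maps do not raise dimension, and $\dim(\overline A\setminus A)<\dim A$ for $A\ne\emptyset$. In a tame family of functions of one variable, the number of monotonicity intervals is uniformly bounded.
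\item[(T2)] \cite{CLR} The volume of the fibers of a globally subanalytic family is finite on a globally subanalytic set of parameters. There it is a polynomial in globally subanalytic functions and their logarithms. Hence parameter integrals of globally subanalytic functions are tame where they converge absolutely.
\item[(T3)] (Yomdin--Gromov parametrization, \cite[Theorem 2.3]{PW}) A bounded tame set of dimension $n$ is the union of the images of finitely many tame $C^2$ maps on $(0,1)^n$ whose derivatives up to order two are bounded.
\end{itemize}

For a compact set $E\subset\R^{1+d}$, let $\chi^E_r=(1-\operatorname{dist}(\cdot,E)/r)_+$. The \emph{net flux} at $E$ is
\begin{equation}\label{eq:netflux}
\Phi(E)=\limsup_{r\downarrow0}\int_{(0,T)\times\Rd}|J\cdot\nabla\chi^E_r|\,dt\,dx .
\end{equation}
The absolute value is taken after averaging, so opposite streams at the same point cancel.

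\begin{definition}[Focus]
A \emph{focus} is a compact tame set $\Sigma\subset(0,T]\times\Rd$, of dimension at most $d-1$, that the curve $F(\cdot,a)$ meets with positive $\gamma$-probability. It is \emph{balanced} if $\Phi(\Sigma)=0$.
\end{definition}

\section{Analysis}

The following theorem answers Problem~\ref{prb1} for analytic noising.

\begin{theorem}[Uniqueness Criterion]\label{thm:main}
Under Assumption~\ref{asmp}, consider the statements:
\begin{enumerate}
\item[(i)] every focus is balanced;
\item[(ii)] the flow is unique;
\item[(iii)] there is exactly one superposition measure.
\end{enumerate}
Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). If $N=d$, the three are equivalent, and when they fail there are infinitely many superposition measures.
\end{theorem}

We have already noted that (ii) implies (iii). The first three auxiliary results below use only that $\rho$ exists and that $\EE\int_0^{T'}(|\dot X_t|+|U_t|)\,dt<\infty$, except where Assumption~\ref{asmp} is named.

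\begin{lemma}[Flux Inequality]\label{lem:flux}
For every Lipschitz function $\chi$ and superposition measure $\PP$,
\begin{equation}\label{eq:flux}
\int\Var_I\chi(t,\omega(t))\,d\PP=\int_{t<T}|J\cdot\nabla\chi|\le\int\Var_I\chi(t,X_t(a))\,d\gamma ,
\end{equation}
where $\Var_I$ is total variation in $t$. If $\chi=0$ at $t=0$ and $\chi\ge1$ on a compact set $K$, the middle term bounds the probability of meeting $K$. Under Assumption~\ref{asmp}, each compact tame set $E$ satisfies
\begin{equation}\label{eq:tameflux}
\Phi(E)\le c_E\,\gamma\{a:F(I,a)\cap E\ne\emptyset\},
\end{equation}
with $c_E<\infty$ independent of $g$.
\end{lemma}

\begin{proof}
Both families of curves spend zero time where $\chi$ is not differentiable. The chain rule gives the equality. The inequality is Jensen's, since $v=\EE[\dot X_t\mid X_t]$. Along a path that meets $K$, the variation is at least one.

By (T1), $\Var_I\chi_r^E(t,X_t(a))$ is bounded uniformly in $r>0$ and $a\in M$. It vanishes for small $r$ if the curve misses $E$. Dominated convergence gives \eqref{eq:tameflux}.
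\end{proof}

We now isolate the regularity that survives at a caustic.

\begin{definition}[Wall]
Let $(y,h)\in Q\times(-\varepsilon,\varepsilon)$ be a $C^2$ chart of $Y$, where $Q\subset\Rd$ is an open cube. Write $\tJ=(\tJ_y,\tJ_h)$. The hypersurface $\{h=0\}$ is a \emph{wall} if
\begin{equation}\label{eq:wall}
\int_{-\varepsilon}^{\varepsilon}\|\tJ_y(\cdot,h)\|_{W^{1,\infty}(Q)}\,dh+\operatorname*{ess\,sup}_{|h|<\varepsilon}\|\tJ_h(\cdot,h)\|_{W^{1,\infty}(Q)}<\infty .
\end{equation}
\end{definition}

We use a Borel representative of $\tJ$ that is Lipschitz on almost every slice and whose normal component is the one in (a) below. An absolutely continuous curve in the chart is \emph{regular} if its velocity is almost everywhere a positive multiple of $\tJ$.

\begin{lemma}[Crossing a Wall]\label{lem:wall}
At a wall, the following hold for every superposition measure.
\begin{enumerate}
\item[(a)] $\tJ_h$ has a continuous representative. Write $\beta=\tJ_h(\cdot,0)$.
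\item[(b)] A compact subset $K$ of the wall is met with probability at most $2\int_K|\beta|\,dy$.
\item[(c)] If $\beta(y_0)\ne0$, all regular curves through $(y_0,0)$ run, near that point, in the same direction along the same graph $y=y(h)$.
\item[(d)] If $\beta(y_0)\ne0$ and $t<T$ at $(y_0,0)$, every neighborhood of that point in the wall is met with positive probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell(h)$ be the integrand in \eqref{eq:wall}. Since $\partial_h\tJ_h=-\operatorname{div}_y\tJ_y$, for almost all $h<h'$ we have
\[
\|\tJ_h(\cdot,h')-\tJ_h(\cdot,h)\|_\infty\le d\int_h^{h'}\ell .
\]
This proves (a).

For (b), take $\chi=\varphi(y)(1-|h|/r)_+$, where $\varphi$ is a cutoff equal to one on $K$. Then
\begin{equation}\label{eq:cut}
\int|J\cdot\nabla\chi|\le\frac1r\int_{|h|<r}\varphi\,|\tJ_h|+c_\varphi\int_{-r}^r\ell\ \longrightarrow\ 2\int\varphi\,|\beta|\,dy .
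\end{equation}
Apply Lemma~\ref{lem:flux} and let $\varphi$ decrease to $1_K$.

For (c), reverse $h$ if necessary and shrink the box around $(y_0,0)$ so that $\tJ_h\ge c>0$. Along a regular curve $\dot h>0$ almost everywhere, so $h$ has an absolutely continuous inverse. The curve is therefore the graph of a solution of
\[
\frac{dy}{dh}=\frac{\tJ_y(y,h)}{\tJ_h(y,h)} .
\]
By \eqref{eq:wall}, the right side and its Lipschitz constant in $y$ are at most a constant times $\ell(h)$. Gronwall's inequality gives (c).

For (d), shrink the box further so that its closure lies in $0<t<T$. Then decrease $\varepsilon$ until no such graph through $\frac12Q\times(-\varepsilon,\varepsilon)$ can reach the lateral boundary. This middle part has positive mass because $J\ne0$ there, so paths visit it with positive probability. Almost every such path is regular, and it leaves the box in both directions of time. It must therefore cross $h=0$.
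\end{proof}

These local statements give a global sufficient condition.

\begin{proposition}\label{prop:crit}
Let $C\subset Y$ be a closed null set. Suppose that, off $C$, the functions $\rho$ and $\rho u$ are locally Lipschitz and $u$ is locally bounded. Suppose also that $C\cap\{t\le T\}$ is covered by a negligible set and countably many walls, each with two properties:
\begin{enumerate}
\item it is the intersection of $C$ with its chart;
\item at each of its points $(t,x)$, some $w\in\R^m$ makes $(1,-f(x,w))$ transversal to it.
\end{enumerate}
Then the flow is unique.
\end{proposition}

\begin{proof}
On $Y_+=\{\rho>0\}\setminus C$, use the locally Lipschitz version $u=(\rho u)/\rho$. On the walls, let $u$ be the first of $0,e_1,\dots,e_m$ that gives a transversal velocity. One of them does, since $f$ is affine in the control. Set $u=0$ elsewhere.

The set $\{\rho=0\}\setminus C$ is negligible. Indeed, let $\varphi$ be a cutoff with compact support in $Y\setminus C$, and put $\chi=\varphi\,(1-\rho/r)_+$. On that support $|J|\le c\rho$, so $|J\cdot\nabla\chi|\le c'1_{\{0<\rho\le r\}}$. The integral tends to zero with $r$, and Lemma~\ref{lem:flux} applies. By Lemma~\ref{lem:wall}(b), the zero set of $\beta$ in each wall is negligible too.

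Fix a superposition measure. Almost every $\omega$ solves \eqref{eq:ode}, and every point of its path over $(0,T]$ lies in $Y_+$ or is a wall point with $\beta\ne0$. Let $\tilde\omega$ be any solution that agrees with such an $\omega$ at a time $t_0\in(0,T]$. We claim that they agree near $t_0$.

In $Y_+$ this is the Picard theorem. Consider a wall point. Along any solution, $\dot h=0$ almost everywhere on $\{h=0\}$, so our choice of $u$ forces the solution to spend zero time on the wall. At nearby points off the wall, $\tJ_h\neq0$ and hence $\rho>0$. Both paths are thus regular, and they follow the same graph by Lemma~\ref{lem:wall}(c). Since time is a coordinate on $Y$, they have the same parametrization.

The set of times of agreement is open and closed in $(0,T]$. Hence $\omega$ is the only solution with terminal value $\omega(T)$, and $\omega(T)$ has law $\mu_T$.
\end{proof}

Next we show that an analytic caustic consists of walls, apart from a set of codimension two.

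\begin{proposition}[Structure of Caustics]\label{prop:struct}
Under Assumption~\ref{asmp}, there are tame sets $\Sigma_*\subset C$, closed in $Y$, with $\dim C\le d$ and $\dim\Sigma_*\le d-1$, such that $\rho$ and $\rho u$ are locally Lipschitz off $C$, and $C$ coincides with a wall near each point of $C\setminus\Sigma_*$.
\end{proposition}

\begin{proof}
Suppose first that $N=d$. The critical points of $F$ in $(0,T')\times M$, together with $(0,T')\times\partial M$, form a tame set of dimension at most $d$. Over the complement of its image, $F$ is a finite covering. By (T1) there is a closed tame set $C$ with $\dim C\le d$ whose complement is a finite union of open cells. Over each cell $F$ has tame analytic inverse branches $(t,a_j)$, and
\begin{equation}\label{eq:branches}
J=\sum_jg(a_j)\,W_j,\qquad W_j=\frac{(1,\dot X_t(a_j))}{|\det D_aX_t(a_j)|}.
\end{equation}
Each $W_j$ is the pushforward of $\partial_t$ as a vector density. So it is tame, integrable and divergence-free on its cell. The function $\rho u$ is a similar finite sum.

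Suppose next that $N>d$, so that $g$ is analytic. Up to a null set, split $(0,T')\times M$ into finitely many globally subanalytic open sets on which $(t,a)\mapsto(F(t,a),a'')$ is a diffeomorphism. Here $a''$ is a choice of $N-d$ coordinates of $a$. Changing variables expresses $\rho$ and $\rho u$ as finite sums of integrals in $a''$. By (T2) they agree almost everywhere with tame functions, which are $C^2$ off a closed tame set $C$ with $\dim C\le d$. In this case we read \eqref{eq:branches} as having the single term $W_1=J$, with weight one.

Outside a tame set of dimension at most $d-1$, the set $C$ is a finite union of relatively open pieces, each a tame $C^3$ graph over a coordinate hyperplane. Straighten one piece by subtracting its graph function. This gives tame coordinates $(y,h)$.

Let $w$ range over the components of the fields $\tilde W_j$ and the maps $a_j$. Take a cell decomposition, with $h$ as last variable, that is compatible with $\{h=0\}$ and with the cells above. Choose it so that on each open cell every $w$ is $C^2$, and $w$, $\partial_{y_i}w$ and $\partial_{y_i}^2w$ have constant sign. Every $y_0$ outside a tame set of dimension at most $d-1$ is then the center of a cube $Q$ such that $Q\times(0,\varepsilon)$ and $Q\times(-\varepsilon,0)$ each lie in one open cell.

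On a smaller cube $Q'$, Proposition~\ref{prop:sign} gives
\begin{equation}\label{eq:slice}
\|w(\cdot,h)\|_{W^{1,\infty}(Q')}\le c\,\|w(\cdot,h)\|_{L^1(Q)},\qquad0<|h|<\varepsilon .
\end{equation}
We use this estimate three times. First, $\tilde W_j$ is integrable, so $\|\tilde W_j(\cdot,h)\|_{W^{1,\infty}(Q')}$ is integrable in $h$. Second, the identity $\operatorname{div}\tilde W_j=0$ now shows that the $h$-component of $\tilde W_j$ is bounded near $h=0$. By \eqref{eq:slice} on a still smaller cube, that component is Lipschitz in $y$, uniformly in $h$. Third, the $a_j$ are bounded, so they and the weights $g(a_j)$ are Lipschitz in $y$, uniformly in $h$.

Together these bounds give \eqref{eq:wall}. Let $\Sigma_*$ be the closure in $Y$ of the discarded subsets of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i) $\Rightarrow$ (ii)]
Let $C_0$ be the tame set of points of $C\setminus\Sigma_*$ at which $(1,-f(x,w))$ is tangent to $C$ for every $w$. Add the closure of its relative boundary to $\Sigma_*$. We still have $\dim\Sigma_*\le d-1$.

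The control $u$ is essentially bounded because $U$ is bounded. A trajectory with bounded control that meets the relative interior of $C_0$ remains in $C$ for a positive time, by uniqueness for the open-loop equation. Since $C$ is null, that relative interior is negligible.

Each compact set $\Sigma_*\cap\{1/k\le t\le T,\ |x|\le k\}$ has zero net flux. This follows from (i) if it is a focus, and from \eqref{eq:tameflux} if it is not. By Lemma~\ref{lem:flux}, $\Sigma_*$ is negligible. Proposition~\ref{prop:crit} now applies.
\end{proof}

For the converse we open up the focus by parametrizing all inverse branches at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}, converse]
Let $N=d$, let $\Sigma$ be a focus with $\Phi(\Sigma)>0$, and let $\PP$ be a superposition measure.

\emph{Step 1: charts in which the flux is Lipschitz.} Up to a null set, $\{\rho>0,\ t<T\}$ is covered by finitely many disjoint bounded open tame sets $O\subset((0,T)\times\Rd)\setminus\Sigma$ on which \eqref{eq:branches} holds. Apply (T3) to the graph of $(a_1,\dots,a_k)$ over each $O$. We obtain tame maps $(\phi,\alpha_1,\dots,\alpha_k)$ with bounded derivatives up to order two. They extend continuously to $[0,1]^{d+1}$.

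Choose a tame section of the maps $\phi$. Wherever it is $C^2$, it is an open embedding. After deleting a set of lower dimension and subdividing, we may therefore assume that each $O$ equals $\phi(D)$. Here $D\subset(0,1)^{d+1}$ is open, connected and tame, and $\phi|_D$ is a $C^2$ diffeomorphism. Continuity of its inverse gives $\phi(\partial D)\subset\partial O$.

The field $W_j$ corresponds to the $d$-form $\pm\,da_j^1\wedge\dots\wedge da_j^d$. So $\tJ$ corresponds on $D$ to
\[
\sum_j\pm\,g(\alpha_j)\,d\alpha_j^1\wedge\dots\wedge d\alpha_j^d ,
\]
with constant signs. Hence $\tJ$ extends to a bounded Lipschitz field on $\R^{d+1}$. Let $\theta_s$ be its flow, which preserves volume along orbit segments in $D$.

\emph{Step 2: the shape of a path.} Let $E$ be the union of $\Sigma$ and all the $\partial O$. It is compact, tame and null. Along a path, the number of components of $\{t:(t,\omega(t))\notin E\}$ is at most $1+\liminf_{r\to0}\Var_I\chi_r^E$. By Lemma~\ref{lem:flux} and Fatou's lemma, this number is almost surely finite. Since paths spend zero time in $E$, almost every path meets $E$ finitely often. Between these times it stays in a single set $O$.

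Along a nonconstant orbit of $\tJ$ in $D$, the time coordinate of $\phi$ increases strictly, so the orbit is not recurrent. By the Poincar\'e recurrence theorem, almost every point of $D\cap\{\tJ\ne0\}$ reaches $\partial D$ in finite time in both directions. Since $v$ is locally Lipschitz on $O\cap\{\rho>0\}$, each piece of almost every path lifts to such an orbit segment. We call the two endpoints of the segment its \emph{feet}.

Let $Z\subset\partial D$ have zero Hausdorff measure $\mathcal H^d$. Then $\bigcup_s\theta_s(Z)$ is a locally Lipschitz image of $Z\times\R$, so it is Lebesgue null. Lifted paths spend zero time in it. Consequently,
\begin{equation}\label{eq:feet}
\text{almost surely, no foot lies in }Z .
\end{equation}

\emph{Step 3: paths meet $\Sigma$ with positive probability.} In each chart put $B=\overline D\cap\phi^{-1}(\Sigma)\subset\partial D$. There is a compact tame set $B_0\subset B$ with $\dim B_0\le d-1$ such that, near each point of $B\setminus B_0$, the sets $B$ and $\partial D$ coincide and form a $C^2$ hypersurface.

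Suppose that in every chart $\tJ$ is tangent to $B\setminus B_0$. We show that $\Phi(\Sigma)=0$. Set $\psi_r=\chi_r^\Sigma\circ\phi$. By (T1), its variation along coordinate lines is bounded uniformly in $r$, in any fixed tame coordinates. Let $B_0^\delta$ be the open $\delta$-neighborhood of $B_0$, and let $\pi_i$ forget the $i$-th coordinate. Then
\[
\int_{D\cap B_0^\delta}|\tJ\cdot\nabla\psi_r|\le c\sum_i\mathcal H^d(\pi_iB_0^\delta).
\]
The right side is independent of $r$ and tends to zero with $\delta$.

Cover $B\setminus B_0^\delta$ by finitely many small boxes with tame coordinates $(y,h)$ in which $B=\{h=0\}$. For small $r$, the function $\psi_r$ vanishes on the part of $D$ outside these boxes and $B_0^\delta$. In each box it is supported, within $D$, in $|h|\le h_r$, where $h_r\to0$. Tangency gives $|\tJ_h|\le c|h|$. Integrating along coordinate lines, we get
\[
\int|\tJ_h\,\partial_h\psi_r|+\int|\tJ_y\cdot\nabla_y\psi_r|\le c'h_r .
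\]
Letting $r\to0$ and then $\delta\to0$ yields $\Phi(\Sigma)=0$, a contradiction.

So $\tJ$ is transversal to $B\setminus B_0$ at some point of some chart. A nonempty open subset of $D\cap\{\tJ\ne0\}$ then consists of points whose orbit segment has a foot in $B$. Lifted paths visit this subset with positive probability, and by Step 2 those paths meet $\Sigma$.

\emph{Step 4: exchanging trajectories.} Let $\tau$ be the first time a path meets $\Sigma$. Since $\mu_T$ is absolutely continuous, $\PP(\tau=T)=0$. Hence $\PP(\tau<T)>0$. On this event let $q=(\tau,\omega(\tau))$, and let $b^-$ and $b^+$ be the feet at which the path arrives and departs at time $\tau$. Given $q$, they are functions of the past and of the future, respectively, and $\phi(b^\pm)=q$.

By \eqref{eq:feet}, the laws of $b^\pm$ are absolutely continuous with respect to $\mathcal H^d$ on the disjoint union of the sets $B$. Up to an $\mathcal H^d$-null set, that union consists of finitely many $d$-manifolds on which $\phi$ is $C^1$ with constant rank. The rank is at most $\dim\Sigma\le d-1$. By the rank theorem and Fubini's theorem, the conditional laws of $b^\pm$ given $q$ have no atoms. Proposition~\ref{prop:swap} now provides infinitely many superposition measures.
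\end{proof}

When uniqueness fails for one law, it fails for most laws.

\begin{corollary}
Let $N=d$, and fix a family satisfying parts 1 and 3 of Assumption~\ref{asmp}. Among the Lipschitz probability densities on $M$, either all give a unique flow, or uniqueness fails on a subset that is open and dense for the $L^1$ norm.
\end{corollary}

\begin{proof}
The flux $J$ is linear in $g$. By \eqref{eq:tameflux}, $g\mapsto\Phi(\Sigma)$ is an $L^1$-continuous seminorm for each $\Sigma$. If it is positive at a density $g_0$ and zero at $g$, then it is positive at $(1-s)g+sg_0$ for $0<s\le1$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Uniqueness for Flow Matching on PMP Extremals}

We turn to Problem~\ref{prb2}. Let the running cost $L$ be analytic, with $\nabla_u^2L\ge c\,\mathrm{Id}$ for some $c>0$. It may depend on $t$. The time-reversed Pontryagin system is
\begin{equation}\label{eq:pmp}
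\dot X=\nabla_pH,\qquad\dot P=-\nabla_xH,\qquad H=-\min_{w\in\R^m}\big[\langle p,f(x,w)\rangle+L(t,x,w)\big],
\end{equation}
and $U$ is the minimizer. The Hamiltonian $H$ is analytic. Differentiating the optimality condition shows that $\langle\nabla_p^2H\,\nu,\nu\rangle=0$ exactly when $\nu$ is orthogonal to $f_1,\dots,f_m$.

Following \cite{E25}, we use two kinds of initial data.
\begin{itemize}
\item \emph{Fixed end-point.} Here $a=(b,p)\in\R^k\times\Rd$ and $(X_0,P_0)=(\sigma(b),p)$. The analytic map $\sigma:\R^k\to\Rd$ parametrizes the target and has rank $k$ somewhere. A point target has $k=0$.
\item \emph{Variable end-point.} Here $a\in\Rd$ and $(X_0,P_0)=(a,\nabla\Psi(a))$, for an analytic terminal cost $\Psi$.
\end{itemize}
We call $\gamma$ \emph{admissible} if it satisfies part 2 of Assumption~\ref{asmp} on a connected compact subanalytic set $M$ whose extremals exist on $I$. Part 1 then holds as well.

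If there is no focus, part 3 is automatic, since otherwise $\{T\}\times X_T(M)$ would be a focus. So \emph{for an admissible law, absence of foci implies a unique flow}. If there is a focus, then by (T1) there are a nonempty open set $\mathcal V\subset M$ and a $C^2$ function $\tau:\mathcal V\to(0,T]$ such that
\begin{equation}\label{eq:collapse}
a\longmapsto F(\tau(a),a)\quad\text{has constant rank at most }d-1\text{ on }\mathcal V .
\end{equation}

For point targets and for variable end-points, $a\mapsto(X_t,P_t)$ is a Lagrangian immersion. Therefore
\begin{equation}\label{eq:lag}
D_aP_t\ \text{ maps }\ \ker D_aX_t\ \text{ onto }\ (\ran D_aX_t)^\perp .
\end{equation}
In these two cases define, for unit vectors $e\in\Rd$,
\[
G(t,a,e)=(G_1,G_2)=\big(D_aX_t\,e,\ \langle D_aP_t\,e,\,D_a^2X_t(e,e)\rangle\big)\in\R^{d+1}.
\]

\begin{lemma}\label{lem:test}
In these two cases, if \eqref{eq:collapse} holds, then for each $a\in\mathcal V$ there is a unit vector $e$ with $G(\tau(a),a,e)=0$. These zeros cannot all be regular points of $G$.
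\end{lemma}

\begin{proof}
Through $a$ passes a unit-speed $C^2$ curve $a(s)$ along which $t=\tau(a(s))$ and $X_t(a(s))$ are constant. Let $e=a'(0)$. Differentiating twice gives $G_1=0$ and $D_a^2X_t(e,e)\in\ran D_aX_t$. Then $G_2=0$ by \eqref{eq:lag}. The regular zeros of $G$ form a manifold of dimension $2d-(d+1)=d-1$, whose projection cannot cover $\mathcal V$.
\end{proof}

\subsection{Fixed End-point Problems}

We say that the \emph{bracket condition} holds if $(1,f_0),(0,f_1),\dots,(0,f_m)$ and their Lie brackets span $\R^{1+d}$ at every point. For $f_0=0$ this is H\"ormander's condition. The next fact is known in the sub-Riemannian case \cite{ABR}. For analytic systems it replaces the absence of singular curves, which \cite{E25} assumes in order to obtain absolute continuity.

\begin{proposition}\label{prop:rank}
For a point target, the bracket condition implies that $\det D_aX_t(a)$ does not vanish identically on any nonempty open set of pairs $(t,a)$. Hence part 3 of Assumption~\ref{asmp} holds for all horizons outside a discrete set, and for all horizons if $f_0=0$ and $L=|u|^2$.
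\end{proposition}

\begin{proof}
Otherwise $F$ maps some open set, with constant rank, onto a submanifold $\mathcal N$ of positive codimension. The tangent vectors of $\mathcal N$ with zero time component form $\{0\}\times\ran D_aX_t$. Let $\nu\perp\ran D_aX_t$. By \eqref{eq:lag}, there is a curve $a(s)$ in a fiber of $X_t$ with $\frac{d}{ds}P_t(a(s))=\nu$ at $s=0$.

Along this curve, the velocities $(1,\nabla_pH)$ are tangent to $\mathcal N$ at one fixed point. Differentiating gives $\nabla_p^2H\,\nu\in\ran D_aX_t$. So $\langle\nabla_p^2H\,\nu,\nu\rangle=0$, and $\nu\perp f_i$ for $i\ge1$. Thus the fields $(0,f_i)$ are tangent to $\mathcal N$, and then so is $(1,-f_0)$. This contradicts the bracket condition.

The remaining claims follow from analyticity and, in the minimum-energy case, from the scaling $X_t(cp)=X_{ct}(p)$.
\end{proof}

Let $\mathcal B$ be a separable Banach space of analytic functions $V(t,x)$ that embeds continuously and densely in $C^\infty(\R^{1+d})$. An example is the space of functions $e^{-|x|^2}\sum_\alpha c_\alpha(t,x)^\alpha/\alpha!$ with norm $\sum|c_\alpha|$.

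\begin{theorem}[Fixed End-points]\label{thm:fixed}
The flow is unique, for every horizon and every admissible law, in each of the following cases.
\begin{enumerate}
\item[(a)] $k=d$.
\item[(b)] $k=d-1$, $f_0=0$, $L=|u|^2$, and the bracket condition holds.
\item[(c)] $k=0$, the bracket condition holds, and the running cost is $L+V$ with $V$ in a certain residual subset of $\mathcal B$.
\end{enumerate}
\end{theorem}

\begin{proof}
We exclude foci. Let $\Theta_t$ be the flow of \eqref{eq:pmp} from time $0$.

(a) The initial points in $\R^{2d}$ whose extremals meet $\Sigma$ are those of the form $\Theta_t^{-1}(x,p)$ with $(t,x)\in\Sigma$. If $\Sigma$ is tame with $\dim\Sigma\le d-1$, they form a null set. But the law of $(X_0,P_0)$ is absolutely continuous.

(b) Suppose \eqref{eq:collapse} holds. By Proposition~\ref{prop:rank}, we may shrink $\mathcal V$ so that $D_aX_T$ has rank $d$ on it. For each $a\in\mathcal V$, the times at which $D_aX_t$ has lower rank are then isolated. The time $\tau(a)$ is one of them, since \eqref{eq:collapse} bounds the rank of $DF$ by $d$ there.

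Since $X_t(b,cp)=X_{ct}(b,p)$, the number $c\,\tau(b,cp)$ is also such a time for $(b,p)$. By continuity it equals $\tau(b,p)$ for $c$ near $1$. So scaling $p$ changes $\tau$ but fixes $\pi(a)=X_{\tau(a)}(a)$. By \eqref{eq:collapse}, $\pi$ has constant rank at most $d-2$. After shrinking $\mathcal V$, its image is a submanifold. For small $\varepsilon$, the set
\[
\mathcal R=\{\Theta_s(\sigma(b),p):(b,p)\in\mathcal V,\ |s|<\varepsilon\}
\]
lies in the union of the phase curves through $\pi(\mathcal V)\times\Rd$. That union has dimension at most $2d-1$, so $\mathcal R$ is null.

On the other hand, the $f_i$ cannot all be tangent to an open piece of a hypersurface. The initial velocity $\frac12\sum_i\langle p,f_i\rangle f_i$ is therefore transversal to the target for some $(b,p)\in\mathcal V$ at which $\sigma$ is an immersion. At that point the parametrization of $\mathcal R$ has rank $2d$, a contradiction.

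(c) Regard $G$ as a smooth function of $(t,a,e,V)$. Restrict it to the open set where $t>0$, the extremal exists on $[0,t]$, and $D_aX_s(a)$ is invertible for some $s\in(0,t)$. By analyticity it is then invertible for almost every such $s$. We show that $0$ is a regular value.

The derivative of $G$ in $V$ depends only on the $3$-jet of the variation $\delta V$ along the extremal. By density, we may compute its range using all smooth $\delta V$. Take $\nabla_x\delta V=0$ along the extremal, which then does not move. Put $\eta(s)=D_aX_s\,e$ and $B(s)=\partial X_t/\partial P_s$. Note that $\eta(s)\ne0$ for almost every $s$. Variation of constants gives
\[
\delta G_1=\int_0^tB(s)\,\nabla_x^2\delta V(s,X_s)\,\eta(s)\,ds .
\]
For $\nu\in\Rd$, let $\eta_\nu$ be the position part of the solution of the linearized system with value $(0,\nu)$ at time $t$. Conservation of the symplectic form gives $B(s)^{\top}\nu=-\eta_\nu(s)$.

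If $\nu$ annihilates every $\delta G_1$, then $\eta_\nu\equiv0$. The initial covector part of that solution then lies in $\ker D_aX_s$ for all $s$, so it vanishes and $\nu=0$. Hence $\delta G_1$ is arbitrary.

Now let $\nabla_x^2\delta V$ vanish along the extremal as well. At a zero of $G$ we have $\eta=\eta_\nu$ for $\nu=D_aP_t\,e$. Therefore
\[
\delta G_1=0,\qquad\delta G_2=-\int_0^t\nabla_x^3\delta V(s,X_s)(\eta,\eta,\eta)\,ds,
\]
and the last integral can be made nonzero. So $0$ is a regular value.

By the parametric transversality theorem \cite{AR}, $0$ remains a regular value for each fixed $V$ in a residual set. If such a $V$ had a focus, Proposition~\ref{prop:rank} would let us shrink $\mathcal V$ so that the zeros in Lemma~\ref{lem:test} lie in our open set. This contradicts that lemma.
\end{proof}

Case (b) includes steering the unicycle to a sphere, one of the tasks in \cite{E25}, with the minimum-energy cost and a truncated Gaussian covector.

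\subsection{Variable End-point Problems}

Here a finite-dimensional perturbation suffices, and no controllability is needed.

\begin{theorem}[Variable End-points]\label{thm:var}
Let $\Psi$ be analytic. For Lebesgue-almost every polynomial $c$ of degree at most three, the terminal cost $\Psi+e^{-|x|^2}c$ gives a unique flow for every horizon and every admissible law.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:test} and Sard's theorem, it suffices to show that $0$ is a regular value of $(t,a,e,c)\mapsto G$. Varying $c$ produces any variation $\delta\Psi$ of the $3$-jet of the terminal cost at $a$. We keep the gradient at $a$ fixed.

Write $A=\partial X_t/\partial X_0$ and $B=\partial X_t/\partial P_0$, and let $S$ be the Hessian of the terminal cost. Then $D_aX_t=A+BS$, and
\[
\delta G_1=(A+BS)\,\delta e+B\,\delta S\,e .
\]
At a zero of $G$ we have $(A+BS)e=0$, so the constraint $\delta e\perp e$ loses nothing. These variations fill $\ran A+\ran B=\Rd$.

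A variation of the third derivative alone gives $\delta G_1=0$. Conservation of the symplectic form gives $B^{\top}D_aP_t\,e=-e$. Hence $\delta G_2=-\nabla^3\delta\Psi(e,e,e)$, which can be nonzero.
\end{proof}

\section{Example: The Nonholonomic Integrator}

Symmetric systems need not be generic. Write $\zeta=x_1+ix_2$ and $u=u_1+iu_2$, and consider
\[
\dot\zeta=u,\qquad\dot z=\tfrac12\operatorname{Im}(\bar\zeta u),\qquad L=\tfrac12|u|^2,
\]
with the origin as target. This is the chained system of \cite{E25} in the coordinate $z=x_1x_2/2-x_3$. The extremal with initial covector $(\xi,\lambda)\in\mathbb C\times\R$ has $\dot\zeta_t=\xi e^{i\lambda t}$. With $\psi=\lambda t/2$, we get
\begin{equation}\label{eq:geod}
\zeta_t=\frac{2\xi}{\lambda}e^{i\psi}\sin\psi,\qquad z_t=\frac{|\xi|^2}{\lambda^2}A(\psi),\qquad A(\psi)=\psi-\sin\psi\cos\psi .
\end{equation}
Every extremal with $|\lambda|\ge2\pi/T$ returns to the axis $\zeta=0$ by time $T$. The explicit formulas let us drop compact support, although infinitely many caustics then accumulate on that axis.

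\begin{theorem}\label{thm:heis}
Let the covector have a probability density $g$ in the Schwartz class. If
\begin{equation}\label{eq:sym}
g(\xi,\lambda)=g(-\xi,\lambda)\qquad\text{for all }\xi\in\mathbb C\text{ and }|\lambda|\ge2\pi/T,
\end{equation}
then the flow is unique. Otherwise there are infinitely many superposition measures.
\end{theorem}

\begin{proof}
The plane $z=0$ is negligible for $t>0$. To see this, apply Lemma~\ref{lem:flux} to $\varphi(t)(1-|z|/r)_+$, where $\varphi$ increases from $0$ to $1$ and vanishes near $t=0$. Since $|z_t|$ is monotone, the variation along an extremal is at most $2$. If $\xi\ne0$ and $\lambda\ne0$, it is zero for small $r$.

By the reflection $(\zeta,z)\mapsto(\bar\zeta,-z)$, it suffices to analyze the region $z>0$, which corresponds to $\lambda>0$.

\emph{Step 1: the flux.} Use signed polar coordinates $\zeta=h\sqrt z\,e^{i\theta}$ with $h\in\R$, and put $y=(t,z,\theta)$. Along an extremal we may take $\theta=\arg\xi+\psi$ and $h=R(\psi)$, where
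\[
R(\psi)=\frac{2\sin\psi}{\sqrt{A(\psi)}},\qquad R'(\psi)=\frac{2(\psi\cos\psi-\sin\psi)}{A(\psi)^{3/2}} .
\]
The function $R$ decreases from $\infty$ to $0$ on $(0,\pi)$. It has exactly one critical point in each interval $(k\pi,(k+1)\pi)$ with $k\ge1$, and it tends to $0$ at infinity. Let $h_k>0$ be the absolute values of its critical values.

Replace the variables $(t,\xi,\lambda)$ by $(y,\psi)$:
\[
\lambda=\frac{2\psi}t,\qquad\xi=\frac{2\psi}{t}\sqrt{\frac z{A(\psi)}}\,e^{i(\theta-\psi)},\qquad dt\,d\xi\,d\lambda=\frac{4\psi^2}{t^3A(\psi)}\,dy\,d\psi .
\]
In these variables, the vector density $g(\pm\xi,\lambda)\,\partial_t$ becomes
\[
\Lambda^\pm=(\Lambda^\pm_y,\Lambda^\pm_\psi)=g(\pm\xi,\lambda)\,\frac{4\psi^2}{t^3A}\Big(1,\ \frac{2z\psi\sin^2\psi}{tA},\ \frac\psi t,\ \frac\psi t\Big).
\]
The pairs $(\theta,h)$ and $(\theta+\pi,-h)$ describe the same point. Hence
\begin{equation}\label{eq:heisflux}
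\tJ(y,h)=\sum_\pm\ \sum_{\psi:\ \pm R(\psi)=h}\Big(\frac{\Lambda_y^\pm(y,\psi)}{|R'(\psi)|},\ \pm\operatorname{sign}R'(\psi)\,\Lambda_\psi^\pm(y,\psi)\Big).
\end{equation}

For bounded $h$, the roots $\psi$ stay away from $0$. For each sign there are at most two in each interval $(k\pi,(k+1)\pi)$. On compact sets of $y$, the functions $\Lambda^\pm$ and $\nabla_y\Lambda^\pm$ decay faster than any power of $\psi$. This bounds the second term in \eqref{eq:wall}. The substitution $dh=|R'|\,d\psi$ bounds the first. So \eqref{eq:wall} holds around every level of $h$, including $h=0$.

Let $h\to0$ in \eqref{eq:heisflux}. For each sign, one root tends to each $k\pi$, where $\operatorname{sign}R'=(-1)^k$. Put $g_o(\xi,\lambda)=g(\xi,\lambda)-g(-\xi,\lambda)$. By dominated convergence, the trace at $h=0$ is
\begin{equation}\label{eq:beta}
\beta(y)=\frac{4\pi^2}{t^4}\,S\Big(\frac{2\sqrt{\pi z}}{t}e^{i\theta},\frac{2\pi}t\Big),\qquad S(\xi,\lambda)=\sum_{k\ge1}k^2g_o(\sqrt k\,\xi,k\lambda).
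\end{equation}
Different windings cannot cancel identically. If $\mathsf m$ denotes the M\"obius function, absolute convergence gives
\[
g_o(\xi,\lambda)=\sum_{j\ge1}\mathsf m(j)\,j^2S(\sqrt j\,\xi,j\lambda).
\]
Thus $\beta$ vanishes for all $t\le T$ if and only if $g_o$ vanishes for all $\lambda\ge2\pi/T$.

\emph{Step 2: the symmetric case.} Assume \eqref{eq:sym}. For a cutoff $\varphi(t,z)$ supported in $t,z>0$, the function $\varphi\,(1-|h|/r)_+$ is Lipschitz in $(t,\zeta,z)$. The computation \eqref{eq:cut}, restricted to $t<T$, shows that the axis is negligible.

Let $C$ be the union of the plane $z=0$, the axis, and the paraboloids $|\zeta|=h_k\sqrt{|z|}$. It is closed and null. Off $C$ there are locally finitely many smooth branches. Away from the plane, the paraboloids are isolated from one another and are covered by walls. A radial control is transversal to them. Proposition~\ref{prop:crit} gives a unique flow.

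\emph{Step 3: the asymmetric case.} If \eqref{eq:sym} fails, we may assume that $\beta(y_0)\ne0$ at a point with $t<T$. Append to each extremal the coordinate $w_t=e^{i\lambda t}\xi^2/|\xi|^2$. The lifted curves have integrable speed and lie in the closed set
\[
\{(\zeta,z,w):|w|=1,\ \zeta^2=|\zeta|^2w\}\subset\R^5 .
\]
Let $\hat\PP$ be a superposition measure for the lifted curves and their averaged velocity. For each $t>0$, $w_t$ is almost surely a function of $\zeta_t$. So the projection $\PP$ of $\hat\PP$ is a superposition measure for the original family.

Over $z>0$ the lifted space-time is a smooth manifold. It has local coordinates $(y,h)$, including at $h=0$, with $w=e^{2i\theta}$. Its flux is \eqref{eq:heisflux}. Lemmas~\ref{lem:flux} and~\ref{lem:wall} hold on this manifold with the same proofs, and $h=0$ is a wall there.

Let $\Sigma$ be a compact rectangle in $\{\zeta=0,\ 0<t<T,\ z>0\}$ around the projection of $y_0$. By Lemma~\ref{lem:wall}(d), paths meet $\Sigma$ with positive probability. By Lemma~\ref{lem:wall}(b), the lifted first hitting point $(\tau,z,w)$ has an absolutely continuous law. So $w(\tau)$ has a conditional law without atoms given $(\tau,z)$.

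Now $w(\tau)$ is the limit of $\zeta^2/|\zeta|^2$ along times with $\zeta\ne0$, from either side of $\tau$. It is therefore determined by the past of the projected path, and also by its future. Proposition~\ref{prop:swap} applies to $\PP$.
\end{proof}

\begin{corollary}[Gaussian Covectors]
Let $(\xi,\lambda)$ be a nondegenerate Gaussian vector, and let $T>0$. The flow is unique if and only if $\EE\,\xi=0$ and $\xi$ is uncorrelated with $\lambda$. In that case, for a suitable version of the feedback, Lebesgue-almost every initial state has exactly one closed-loop trajectory, and it reaches the origin at time $T$.
\end{corollary}

\begin{proof}
The density is analytic, so \eqref{eq:sym} says that $(\xi,\lambda)$ and $(-\xi,\lambda)$ have the same law. This is the stated condition on the mean and covariance. Since $g>0$ and $R$ maps $(0,\pi)$ onto $(0,\infty)$, formula \eqref{eq:heisflux} shows that $\mu_T$ is equivalent to Lebesgue measure.
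\end{proof}

\section{Conclusion and Future Outlook}

Under Assumption~\ref{asmp}, the hypersurface part of a caustic does not obstruct uniqueness, provided the feedback on it is chosen transversally. The only possible obstruction is net flux through a set of codimension at least two. With $d$ parameters, any such flux destroys uniqueness. For PMP-based noising it can be avoided by enlarging the target or by perturbing the cost, in the settings of Theorems~\ref{thm:fixed} and~\ref{thm:var}. For the nonholonomic integrator it can also be cancelled by symmetrizing the covector law.

Several \textbf{open questions} remain. We proved necessity only for $N=d$. Apart from the nonholonomic integrator, we required compact support, and the proof does not cover caustics that accumulate in an arbitrary way. We have also not treated smooth non-analytic systems. Finally, all results concern the exact conditional expectation, and the effect of regression errors near a caustic is still to be understood.

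\appendix

\section{Appendix}

We prove two elementary statements used above.

\begin{proposition}[Exchange at a Hitting Point]\label{prop:swap}
Let $\PP$ be a superposition measure, let $\Sigma\subset(0,T]\times\Rd$ be compact, and let $\tau$ be the first time a path meets $\Sigma$. Assume $\PP(\tau<T)>0$. On this event put $q=(\tau,\omega(\tau))$. Let $\PP_q^-$ and $\PP_q^+$ be the conditional laws, given $q$, of $\omega(\cdot\wedge\tau)$ and $\omega(\cdot\vee\tau)$. If almost surely neither is a Dirac mass, then there are infinitely many superposition measures.
\end{proposition}

\begin{proof}
From a countable base of $\Gamma$, choose sets $A^\pm$ such that both numbers $\PP_q^\pm(A^\pm)$ lie in $(0,1)$ for a set of $q$ of positive probability. Put $\varphi_q^\pm=1_{A^\pm}-\PP_q^\pm(A^\pm)$. For $s\in[0,1]$,
\[
(1+s\,\varphi_q^-\otimes\varphi_q^+)\ \PP_q^-\otimes\PP_q^+
\]
is a coupling of $\PP_q^-$ and $\PP_q^+$.

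Modify $\PP$ on $\{\tau<T\}$ as follows: draw $q$, draw a past and a future from this coupling, and concatenate them. The new curves solve \eqref{eq:ode}. Given $q$, the value at a fixed time depends on only one of the two pieces, so the marginals are unchanged.

The first hitting point is still $q$, so $q$ and both pieces can be recovered from the new curve. The expectation of $\varphi_q^-\varphi_q^+$ increases strictly with $s$. Hence the measures are distinct.
\end{proof}

\begin{proposition}\label{prop:sign}
Let $Q'\Subset Q$ be concentric cubes with sides parallel to the axes. Let $w\in C^2(Q)$, and suppose that none of $w$, $\partial_iw$, $\partial_i^2w$ changes sign on $Q$. Then
\[
\|w\|_{W^{1,\infty}(Q')}\le c\,\|w\|_{L^1(Q)},
\]
where $c$ depends only on the cubes.
\end{proposition}

\begin{proof}
Choose a cube $Q''$ with $Q'\Subset Q''\Subset Q$. The function $|w|$ is monotone in each variable, in a fixed direction. Each $y\in Q''$ is therefore a corner of a cube of fixed size in $Q$ on which $|w|\ge|w(y)|$. This bounds $\sup_{Q''}|w|$ by a constant times $\|w\|_{L^1(Q)}$.

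On each coordinate line $w$ is convex or concave. So at a point of $Q'$, the derivative $\partial_iw$ lies between two difference quotients with a fixed step, taken inside $Q''$. This bounds $\sup_{Q'}|\partial_iw|$ by a constant times $\sup_{Q''}|w|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} R. Abraham and J. Robbin. \emph{Transversal Mappings and Flows}. Benjamin, 1967.

\bibitem{ABR} A. Agrachev, D. Barilari, and L. Rizzi. Curvature: a variational approach. \emph{Mem. Amer. Math. Soc.}, 256, 2018.

\bibitem{Aiz} M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$. \emph{Duke Math. J.}, 45, 1978.

\bibitem{albergo} M. S. Albergo, N. M. Boffi, and E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797, 2023.

\bibitem{ABC} G. Alberti, S. Bianchini, and G. Crippa. A uniqueness result for the continuity equation in two dimensions. \emph{J. Eur. Math. Soc.}, 16, 2014.

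\bibitem{Amb} L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. \emph{Invent. Math.}, 158, 2004.

\bibitem{ABRV} L. Ambrosio, S. Bianchini, F. Renzi, and F. Vitillaro. Non-branching properties of regular Lagrangian flows and well posedness of the continuity equation in the class of nonnegative solutions. arXiv:2610.17129, 2026.

\bibitem{AC} L. Ambrosio and G. Crippa. Continuity equations and ODE flows with non-smooth velocity. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 144, 2014.

\bibitem{ACM} L. Ambrosio, G. Crippa, and S. Maniglia. Traces and fine properties of a BD class of vector fields and applications. \emph{Ann. Fac. Sci. Toulouse Math.}, 14, 2005.

\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko. \emph{Singularities of Differentiable Maps, Volume I}. Birkh\"auser, 1985.

\bibitem{BGMP} C. Bardos, F. Golse, P. Markowich, and T. Paul. Hamiltonian evolution of monokinetic measures with rough momentum profile. arXiv:1207.5927, 2012.

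\bibitem{BDGPZ} K. Berndl, D. D\"urr, S. Goldstein, G. Peruzzi, and N. Zangh\`i. On the global existence of Bohmian mechanics. \emph{Comm. Math. Phys.}, 173, 1995.

\bibitem{BB} S. Bianchini and P. Bonicatto. A uniqueness result for the decomposition of vector fields in $\R^d$. \emph{Invent. Math.}, 220, 2020.

\bibitem{Bre} A. Bressan. Unique solutions for a class of discontinuous differential equations. \emph{Proc. Amer. Math. Soc.}, 104, 1988.

\bibitem{CH} A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.

\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44, 2000.

\bibitem{DL} R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98, 1989.

\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.

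\bibitem{E25} K. Elamvazhuthi. Flow matching for measure transport and feedback control of control-affine systems. arXiv:2510.02706, 2025.

\bibitem{E26} K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

\bibitem{HCD} J. Hertrich, A. Chambolle, and J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.

\bibitem{LZ} W. Lee and S. Zimmerman. Sub-Riemannian flow matching. arXiv:2611.28433, 2026.

\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.

\bibitem{liu} X. Liu, C. Gong, and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. In \emph{ICLR}, 2023.

\bibitem{MS} E. Miot and N. Sharples. On solutions of the transport equation in the presence of singularities. arXiv:2006.09200, 2020.

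\bibitem{Mor} P. Morteza. Parameter-efficient generative modeling with controlled vector fields. arXiv:2605.28267, 2026.

\bibitem{PW} J. Pila and A. J. Wilkie. The rational points of a definable set. \emph{Duke Math. J.}, 133, 2006.

\end{thebibliography}

\end{document}
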